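\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\nC}{\mathcal{C}}
\newcommand{\nF}{\mathcal{F}}
\newcommand{\nH}{\mathcal{H}}
\newcommand{\nL}{\mathcal{L}}
\newcommand{\nM}{\mathcal{M}}
\newcommand{\nN}{\mathcal{N}}
\newcommand{\nZ}{\mathcal{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ind}[1]{\mathbb{I}[#1]}

\title{ARBITER: Conditional Risk Minimization\\ without a Known Discrepancy Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In conditional risk minimization a learner observes dependent data and must choose a hypothesis that is nearly optimal for the next observation. The MACRO algorithm of Zimin and Lampert achieves this when it is given a correct upper bound on the discrepancies between time steps. We show that the bound need not be known. For any countable family of proposed bounds, such as all computable ones, a single algorithm learns every process that satisfies MACRO's learnability condition for some member of the family. The other members may be arbitrarily wrong. This follows from an inequality that holds for every process and has no exceptional set. In it, the cost of not knowing the bound is logarithmic in the number of candidates and does not grow with time. We prove that this cost is unavoidable, that the coefficient of the discrepancy threshold is exactly optimal, and that countability cannot be dropped.
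\end{abstract}

\section{Introduction}
When observations depend on each other, the best hypothesis for the next step depends on what has been seen so far. Conditional risk minimization (CRM) asks the learner to track this moving target. To do so it has to decide which past observations resemble the coming one. A predictor of road traffic, for instance, could rely on the last hour, on the same hour of earlier weeks, or on earlier days with similar weather. These choices select different data and can lead to opposite predictions.

The MACRO algorithm of Zimin and Lampert \cite{macro} leaves this decision to the user, who must supply numbers $M_{s,t}$ that bound the discrepancy between the conditional distributions at steps $s$ and $t$. MACRO groups steps that are $\varepsilon$-close according to $M$ and trains one subroutine per group. Its main theorem bounds the excess conditional risk by a multiple of $\varepsilon$ plus an estimation error, outside an exceptional set of realizations. As its authors point out, the correctness of $M$ may be impossible to verify. If $M$ is wrong, the theorem says nothing.

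We make three contributions. First, we give a meta-algorithm, ARBITER, that takes a finite or countable list of unverified bounds and thresholds. For every process, its excess risk competes with each entry of the list, up to an overshoot whose squares have a bounded sum if that entry is correct (Theorem~\ref{thm:main}). Second, we deduce that one algorithm learns all processes that meet the condition of \cite{macro} for some listed bound. We also weaken that condition, obtain almost sure convergence, and prove a converse (Theorems~\ref{thm:learn} and~\ref{thm:complete}). Third, we prove matching lower bounds (Theorem~\ref{thm:lower}). In particular, the best coefficient of $\varepsilon$ is $4$ when the bound is known and $8$ when it is not.

\paragraph{Related work.}
Learnability through pairwise discrepancies was introduced in \cite{zl17} and developed in \cite{macro}. Both papers require a known bound. Kuznetsov and Mohri \cite{km} analyze weighted risk minimization, and estimate the discrepancy under the assumption that the most recent steps resemble the next one. Mazzetto and Upfal \cite{mu} and Huang and Wang \cite{hw} adapt to unknown drift of independent data by choosing a window length. Delattre and Ga\"iffas \cite{dg} choose a bandwidth under martingale noise. These adaptive methods compare \emph{nested} sets of observations. The sets proposed by different discrepancy bounds have no such order.

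Online learning controls cumulative performance, see \cite{hm} for nets of local learners and \cite{dt} for general processes. The experiments of \cite{macro} also use online methods to select $\varepsilon$. A regret of order $\sqrt n$, however, permits infinitely many bad steps and does not imply learnability in the CRM sense.

Our method of combining candidates uses a known idea: models bet against each other, total wealth is conserved, and so a correct model cannot be overruled often. It goes back to defensive forecasting \cite{vts} and logical induction \cite{li}. The closest results are those of Kosoy \cite{kosoy} and of Appel and Kosoy \cite{ak}. The former proves convergence to each correct model in a countable family of convex sets of measures, in a Kantorovich--Rubinstein metric on compact spaces. The latter minimize a wealth-weighted sum of squared Hellinger distances to the models and obtain a logarithmic bound on the cumulative squared distance to a correct one. Lemma~\ref{lem:market} below is a version of this argument for confidence bands on the risk. It uses pairwise bets found by a finite quadratic program, never forms a distribution on the observation space, and allows a band to be violated. Pairwise comparison on disagreements also appears in KWIK learning \cite{kwik}, and countable unions of predictable classes are studied in \cite{ws} for observable errors. What is new here is the CRM guarantee without a known bound, together with its converse and the lower bounds.

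\section{Conditional Risk Minimization}
Let $z_1,z_2,\dots$ be a process in a standard Borel space $\nZ$, and let $\nF_t=\sigma(z_{1:t})$. We fix a hypothesis class $\nH$ and a measurable loss $\ell:\nH\times\nZ\to[0,1]$. To avoid measurability questions we take $\nH$ to be countable. This covers any class whose loss functions are pointwise limits of sequences from a countable subclass. We write $\ell_z=\ell(\cdot,z)$, and $\|\cdot\|$ is the supremum norm on $\nH$.

As in \cite{macro}, the loss class $\nL(\nH)=\{\ell(h,\cdot):h\in\nH\}$ is assumed to have finite sequential fat-shattering dimension $\mathrm{fat}_\beta$ at every scale $\beta>0$. We use this only through the bound
\begin{equation}\label{eq:cover}
\nN_\infty(\beta,m)\le (2em/\beta)^{\mathrm{fat}_\beta}
\end{equation}
on its sequential covering numbers \cite[Corollary 1]{rst}. Their definition is recalled in the supplementary material.

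An algorithm chooses $h_t$ from $z_{1:t-1}$. The conditional risk and the excess risk at step $t$ are
\[
r_t(h)=\EE[\ell(h,z_t)\mid\nF_{t-1}],\qquad e_t=r_t(h_t)-\inf_{h\in\nH}r_t(h).
\]
In the notation of \cite{macro}, $r_t=R_{t-1}$.

\begin{definition}[Learnability \cite{zl17,macro}]
An algorithm is an \emph{$\varepsilon$-learner} for a class $\nC$ of processes if $\PP[e_t>\varepsilon]\to0$ for every process in $\nC$. It is a \emph{limit learner} if this holds for all $\varepsilon>0$.
\end{definition}

\subsection{Discrepancies}
The discrepancy between steps $s$ and $t$ is $d_{s,t}=\|r_s-r_t\|$.

\begin{definition}[Proposed bound]
A \emph{proposed bound} is an array $M=(M_{s,t})_{s<t}$ in which $M_{s,t}\ge0$ is a measurable function of $z_{1:t-1}$. It is \emph{valid} on a realization if $d_{s,t}\le M_{s,t}$ for all $s<t$.
\end{definition}

Thus $M_{s,t}$ is available before $z_t$ arrives, which is when MACRO evaluates it. We do not assume a triangle inequality for $M$.

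A proposed bound and a threshold $\varepsilon\ge0$ determine MACRO's subroutines. Step $t$ is an \emph{anchor} if $M_{\tau,t}>\varepsilon$ for all earlier anchors $\tau$. Let $1=\tau_1<\tau_2<\cdots$ be the anchors. Step $t$ \emph{belongs to subroutine $j$} if $t=\tau_j$, or if $t>\tau_j$ and $M_{\tau_j,t}\le\varepsilon$. Every step belongs to at least one subroutine. Let $s_{j,t}$ count the steps before $t$ that belong to $j$. MACRO predicts with a subroutine $I_t$ to which $t$ belongs, namely the one with the closest anchor.

For a known valid $M$ and empirical risk minimization as the subroutine, Theorem~1 of \cite{macro} states that
\begin{equation}\label{eq:old}
\PP[e_t>\alpha+2\varepsilon]\le
\frac{2\kappa\,\nN_\infty(\beta,t)}{(\alpha-4\beta)^2}\,e^{-m(\alpha-4\beta)^2/2}+\PP[E_{\kappa,m}^c].
\end{equation}
Here $E_{\kappa,m}$ requires that $I_t$ has at most $\kappa$ possible values and that each of these subroutines has had at least $m$ updates. The proof drops the factor $2$ of its first inequality, so $\alpha+2\varepsilon$ should read $2\alpha+4\varepsilon$. Theorem~\ref{thm:lower}(b) confirms that $4\varepsilon$ is needed. The learnability condition drawn from \eqref{eq:old} is that $\PP[E^c_{\kappa_t,m_t}]\to0$ for some sequences with $m_t/\log t\to\infty$. It implies
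\begin{equation}\label{eq:oldcond}
s_{I_t,t}/\log t\to\infty\quad\text{in probability}.
\end{equation}

\section{A Meta-Algorithm for Unknown Discrepancies (ARBITER)}
This section describes the algorithm and states its guarantees. All proofs are in the supplementary material.

The input is a finite or infinite list of \emph{candidates} $i=1,2,\dots$. Candidate $i$ consists of a proposed bound $M^i$, a threshold $\varepsilon_i\ge0$, an accuracy $\alpha_i\in(0,1]$, a confidence level $\delta_i\in(0,1)$ and a weight $\pi_i>0$, where $\sum_i\pi_i\le1$. In a finite list all candidates are \emph{admitted} from the first step. In an infinite list candidate $i$ is admitted from step $i$ on.

\subsection{Subroutines}
Candidate $i$ forms the subroutines determined by $(M^i,\varepsilon_i)$. Subroutine $j$ stores the observations of the first $m_{i,j}$ steps that belong to it, and nothing afterwards. We call these steps its \emph{batch}. The size $m_{i,j}$ is the least $m\ge1$ with
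\begin{equation}\label{eq:batch}
2\nN_\infty(\alpha_i/8,m)\,e^{-m\alpha_i^2/32}\le\frac{\delta_i}{j(j+1)}.
\end{equation}
Put $D_i=\max\{1,\mathrm{fat}_{\alpha_i/8}\}$. By \eqref{eq:cover} and the inequality $\log m\le m/c+\log c-1$ with $c=64D_i/\alpha_i^2$,
\begin{equation}\label{eq:size}
m_{i,j}\le\left\lceil\frac{64}{\alpha_i^2}\left(D_i\log\frac{1024D_i}{\alpha_i^3}+\log\frac{2j(j+1)}{\delta_i}\right)\right\rceil .
\end{equation}

An admitted candidate is \emph{ready} at step $t$ if $t$ belongs to one of its subroutines whose batch was completed before $t$. Let $T_i$ be the set of these steps. For $t\in T_i$ let $B_{i,t}$ be the batch of the first such subroutine. The candidate reports a function $g_{i,t}$: the empirical risk on $B_{i,t}$, rounded to a finite grid in $[0,1]$ with error at most $\alpha_i/2$. The rounding only serves to make the maxima and minima below attained. The candidate claims that
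\[
\|g_{i,t}-r_t\|\le a_i,\qquad\text{where } a_i=2\varepsilon_i+\alpha_i .
\]

\subsection{Conditional Risk Minimization with Unverified Bounds}
Two claims can contradict each other, and the past data need not reveal which one is right. ARBITER widens the claim of each ready candidate $i$ by an amount $\xi_i$ until all claims are compatible. Widening the claim of a wealthy candidate is expensive. Candidates in conflict then bet on the next loss of a hypothesis on which they disagree. A correct candidate whose claim was widened by $\xi_i$ increases its wealth by a fraction of order $\xi_i^2$ on average. Since the total wealth is at most one, this cannot happen often. Figure~\ref{fig:alg} gives the details.

\begin{figure}[t]
\hrule\smallskip
\textbf{Initialization:} $W_i\leftarrow\pi_i$ for every candidate $i$.
\smallskip\hrule\smallskip
\textbf{At step $t=1,2,\dots$,} let $A$ be the set of ready candidates and write $g_i=g_{i,t}$.
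\begin{itemize}[itemsep=2pt,topsep=3pt]
\item \textbf{Compare.} For each ordered pair $i\ne k$ in $A$, let $h_{ik}$ maximize $g_i-g_k$, and set
$c_{ik}=g_i(h_{ik})-g_k(h_{ik})-a_i-a_k$.
\item \textbf{Widen.} Let $\xi\in\mathbb R^A$ minimize $\frac12\sum_{i\in A}W_i\xi_i^2$ subject to $\xi_i+\xi_k\ge c_{ik}$ for all these pairs. Let $\lambda_{ik}\ge0$ be the Lagrange multipliers.
\item \textbf{Output} a minimizer $h_t$ of $U_t(h)=\min_{i\in A}\,(g_i(h)+a_i+\xi_i)$. If $A=\emptyset$, use $U_t=0$.
\item \textbf{Observe} $z_t$ and add it to every incomplete batch of a subroutine to which $t$ belongs.
\item \textbf{Settle.} For each ordered pair put $\theta_{ik}=g_i(h_{ik})-a_i-\xi_i$, and move the signed amount
$\frac13\lambda_{ik}\big(\ell(h_{ik},z_t)-\theta_{ik}\big)$ from $W_k$ to $W_i$.
\end{itemize}
\hrule
\caption{The ARBITER algorithm. Ties are broken by a fixed enumeration of $\nH$, and the multiplier vector of least Euclidean norm is used.}
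\label{fig:alg}
\end{figure}

\paragraph{Computational considerations.}
Let $N_{i,n}$ be the number of anchors of candidate $i$ up to step $n$. With $K$ candidates, a step needs $O(K^2)$ optimizations over $\nH$ and one quadratic program in at most $K$ variables. Apart from what is needed to evaluate the proposed bounds, at most $\sum_i\sum_{j\le N_{i,n}}m_{i,j}$ observations are stored. The loss need not be convex. For an infinite list, a newly admitted candidate is brought up to date from the past data, and we make no claim about memory.

\paragraph{A guarantee for every process.}
Instead of assuming validity, we measure how far a candidate is from it. For $t\in T_i$ define the \emph{violation}
\[
v_{i,t}=\bigg(\Big\|r_t-\frac1{|B_{i,t}|}\sum_{s\in B_{i,t}}r_s\Big\|-2\varepsilon_i\bigg)_+ .
\]
On any realization where $M^i$ is valid, all violations are zero, because $r_t$ and each $r_s$ in the sum are within $\varepsilon_i$ of the risk at their common anchor.

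\begin{theorem}\label{thm:main}
Run ARBITER on an arbitrary process. For every candidate $i$ and every $\delta\in(0,1)$, with probability at least $1-\delta_i-\delta$, simultaneously for all $n$,
\begin{equation}\label{eq:main}
\sum_{t\in T_i,\ t\le n}\big(e_t-8\varepsilon_i-4\alpha_i\big)_+^2
\ \le\ 96\log\frac1{\pi_i\delta}+40\sum_{t\in T_i,\ t\le n}v_{i,t}^2 .
\end{equation}
The number of steps $t\le n$ at which $i$ is admitted but not ready is at most $\sum_{j\le N_{i,n}}m_{i,j}$.

If $i$ is the only candidate, then with probability at least $1-\delta_i$ we have $e_t\le4\varepsilon_i+2\alpha_i+2v_{i,t}$ for all $t\in T_i$.
\end{theorem}

Every term on the left of \eqref{eq:main} is nonnegative, so good steps cannot make up for bad ones. For a valid candidate the right side is a constant, whatever the other candidates do. For example, take $K$ proposed bounds with common $\varepsilon$, $\alpha$ and $D$, and with $\delta_i=\delta$ and $\pi_i=1/K$. Suppose that one of them is almost surely valid and has at most $N$ anchors. Then, with probability at least $1-2\delta$, the whole infinite sequence contains only
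\[
O\!\left(\frac{N\big(D\log(2D/\alpha)+\log(2N/\delta)\big)+\log K}{\alpha^2}\right)
\]
steps with $e_t>8\varepsilon+5\alpha$. The term $\log K$ is paid once, and not once per subroutine.

The last statement of the theorem is the direct counterpart of \eqref{eq:old}. It holds at all ready steps at once, needs only the subroutine in use to be trained, and evaluates the covering number at the batch size instead of at $t$. It pays $\log j\le\log t$ where \eqref{eq:old} pays $\log\kappa$. The latter can be smaller, but this affects the order of the bound only when $\log\nN_\infty(\beta,t)$ is of smaller order than $\log t$.

\paragraph{Learnability.}
Let $\nM$ be a countable family of proposed bounds. Enumerate all triples $(M,\varepsilon,\alpha)$ with $M\in\nM$ and rational $\varepsilon,\alpha\in(0,1]$, and set $\delta_i=\pi_i=1/(i(i+1))$. The resulting algorithm, ARBITER$(\nM)$, has no threshold to tune.

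\begin{theorem}\label{thm:learn}
Run ARBITER$(\nM)$ on an arbitrary process. For $M\in\nM$ and rational $\varepsilon\in(0,1]$, consider the following condition on the subroutines determined by $(M,\varepsilon)$:
\begin{equation}\label{eq:newcond}
s_{I_t,t}/\log(2I_t)\to\infty .
\end{equation}
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item If $M$ is almost surely valid and \eqref{eq:newcond} holds in probability, then $(e_t-8\varepsilon)_+\to0$ in probability.
\item On almost every realization, $\limsup_t e_t\le8\varepsilon$ for every pair $(M,\varepsilon)$ such that $M$ is valid and \eqref{eq:newcond} holds on that realization. Condition \eqref{eq:newcond} holds whenever the number of anchors is finite.
\end{enumerate}
\end{theorem}

Since $I_t\le t$, condition \eqref{eq:oldcond} implies \eqref{eq:newcond}. Hence ARBITER$(\nM)$ is a limit learner for the class of all processes that satisfy the condition of \cite{macro} at arbitrarily small rational thresholds, each time for some valid $M\in\nM$. For a finite alphabet, $\nM$ may contain all computable bounds. It then suffices that a suitable computable bound \emph{exists}. This choice of $\nM$ is not effectively enumerable, but one can use all polynomial-time bounds instead.

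In part (b) the valid bound may depend on the realization. As an example, let $\nZ$ be a compact metric space. Call steps $s,t>q$ \emph{$q$-similar} if $s\equiv t\pmod q$ and $\mathrm{dist}(z_{s-l},z_{t-l})\le1/q$ for $l=1,\dots,q$. Suppose that, almost surely, for each $\varepsilon>0$ there is a $q$ such that $d_{s,t}\le\varepsilon$ for all $q$-similar steps. For rational $\varepsilon<1$, the bound that equals $\varepsilon$ on $q$-similar pairs and $1$ elsewhere is then valid, and by compactness it has finitely many anchors. So one algorithm achieves $e_t\to0$ almost surely for all such processes. They include finite-alphabet Markov chains of unknown order whose transition probabilities have an unknown period. No stationarity, mixing or rate of recurrence is needed.

\paragraph{A converse.}
For almost sure estimation of the conditional risk, countable families of discrepancy bounds capture everything that is possible.

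\begin{theorem}\label{thm:complete}
Let $\nL(\nH)$ be totally bounded in the supremum norm, as is the case when $\nH$ or $\nZ$ is finite. For a class $\nC$ of processes the following are equivalent.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item There are measurable functions $\hat g_t\in[0,1]^{\nH}$ of $z_{1:t-1}$ such that $\|\hat g_t-r_t\|\to0$ almost surely for every process in $\nC$.
\item There is a countable family $\nM$ such that for every process in $\nC$, almost surely, for every rational $\varepsilon\in(0,1]$ some $M\in\nM$ is valid and has finitely many anchors at threshold $\varepsilon$.
\end{enumerate}
Under (ii), ARBITER$(\nM)$ achieves $\|U_t-r_t\|\to0$ and $e_t\to0$ almost surely.
\end{theorem}

\section{Lower Bounds}
Two hypotheses suffice for all our lower bounds. Let $\nH=\{0,1\}$, $z=(y,x)\in\{0,1\}\times[0,1]$ and $\ell(h,z)=\Ind{h\ne y}$. Algorithms may be randomized and may store all data.

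\begin{theorem}\label{thm:lower}
\leavevmode
\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item \textbf{Number of candidates.} Let $K\ge2$, $m\ge1$ and $\gamma\in(0,1/4]$. There are at most $K$ proposed bounds, each with two anchors at threshold $0$, with the following property. For every algorithm there is a process for which one of them is valid and, with probability at least $1/7$, at least $\lfloor\log_2K\rfloor/(256\gamma^2)$ steps have both $s_{I_t,t}\ge m$ and $e_t=2\gamma$.
\item \textbf{Coefficient for a known bound.} Let $\varepsilon\in(0,1/4]$ and $t\ge2$. There is a proposed bound with one anchor at threshold $\varepsilon$ such that every algorithm has $\PP[e_t=4\varepsilon]\ge1/4$ on some process for which this bound is valid.
\item \textbf{Coefficient for an unknown bound.} Let $0<\gamma<\varepsilon\le1/8$. There are proposed bounds $M^1,M^2$, a class $\nC$ and a process $P$ as follows. On $\nC$, the bound $M^1$ is valid and satisfies \eqref{eq:oldcond} at threshold $\varepsilon$. For $P$, the bound $M^2$ is valid and satisfies \eqref{eq:oldcond} at every threshold below $1$. No limit learner for $P$ is an $(8\varepsilon-3\gamma)$-learner for $\nC$.
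\item \textbf{Number of updates.} For every $C>0$ there are a proposed bound and a class of processes that has no limit learner, although for each of its processes the bound is valid and $\PP[s_{I_t,t}\ge C\log(2t)]\to1$ at every threshold below $1$.
\item \textbf{Countability.} For $\sigma\in\{0,1\}^{\mathbb N}$, the bound $M^\sigma_{s,t}=\Ind{\sigma_s\ne\sigma_t}$ is valid for the process with $y_t=\sigma_t$ and has at most two anchors. No uncountable set of these processes has a limit learner.
\end{enumerate}
\end{theorem}

Part (a), with $\varepsilon_i=0$ and $\alpha_i\le\gamma/4$, shows that the right side of \eqref{eq:main} must be of order $\log K$ for uniform weights. Since $m$ is arbitrary, it also shows that no bound of the form \eqref{eq:old}, which vanishes with the number of updates uniformly over processes, is possible even for two candidates. Parts (b) and (c) show that the coefficients $4$ and $8$ in Theorems~\ref{thm:main} and~\ref{thm:learn} are optimal. By (d), the divergence in \eqref{eq:newcond} cannot be replaced by a large constant, even when the bound is known.

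\section{Conclusion}
Learning in the CRM sense does not require a known discrepancy bound. It is enough that a suitable bound belongs to a given countable family. The price is a square-summable overshoot and a factor of two on the threshold, and both are necessary. Our results are theoretical. The algorithm relies on optimizing differences of empirical risks, and it remains to be seen how well approximate versions of this step work on real data.

\begin{thebibliography}{99}\small
\bibitem{ak} A.~Appel and V.~Kosoy. Regret bounds for robust online decision making. arXiv:2504.06820, 2025.
\bibitem{dt} A.~P. Dawid and A.~Tewari. On learnability under general stochastic processes. arXiv:2005.07605, 2020.
\bibitem{dg} S.~Delattre and S.~Ga\"iffas. Nonparametric regression with martingale increment errors. arXiv:1010.6209, 2010.
\bibitem{li} S.~Garrabrant, T.~Benson-Tilsen, A.~Critch, N.~Soares and J.~Taylor. Logical induction. arXiv:1609.03543, 2016.
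\bibitem{hm} E.~Hazan and N.~Megiddo. Online learning with prior knowledge. In \emph{COLT}, 2007.
\bibitem{hw} C.~Huang and K.~Wang. A stability principle for learning under non-stationarity. arXiv:2310.18304, 2023.
\bibitem{kosoy} V.~Kosoy. Forecasting using incomplete models. arXiv:1705.04630, 2017.
\bibitem{km} V.~Kuznetsov and M.~Mohri. Learning theory and algorithms for forecasting non-stationary time series. In \emph{NIPS}, 2015.
\bibitem{kwik} L.~Li, M.~L. Littman and T.~J. Walsh. Knows what it knows: a framework for self-aware learning. In \emph{ICML}, 2008.
\bibitem{mu} A.~Mazzetto and E.~Upfal. An adaptive algorithm for learning with unknown distribution drift. arXiv:2305.02252, 2023.
\bibitem{rst} A.~Rakhlin, K.~Sridharan and A.~Tewari. Sequential complexities and uniform martingale laws of large numbers. \emph{Probability Theory and Related Fields}, 161, 2015.
\bibitem{vts} V.~Vovk, A.~Takemura and G.~Shafer. Defensive forecasting. In \emph{AISTATS}, 2005.
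\bibitem{ws} C.~Wu and N.~Santhanam. Prediction with eventual almost sure guarantees. arXiv:2001.03710, 2020.
\bibitem{zl17} A.~Zimin and C.~H. Lampert. Learning theory for conditional risk minimization. In \emph{AISTATS}, 2017.
\bibitem{macro} A.~Zimin and C.~H. Lampert. MACRO: A meta-algorithm for conditional risk minimization. arXiv:1801.00507, 2018.
\end{thebibliography}

\newpage
\section*{Supplementary material}
A \emph{tree} of depth $m$ is a sequence of maps $\mathbf z_q(\sigma)$, $q=1,\dots,m$, of $\sigma\in\{\pm1\}^m$, where $\mathbf z_q$ depends only on $\sigma_{1:q-1}$. A set of real-valued trees is a \emph{$\beta$-cover} on a $\nZ$-valued tree $\mathbf z$ if for all $h$ and $\sigma$ it contains a tree $\mathbf v$ with $|\ell(h,\mathbf z_q(\sigma))-\mathbf v_q(\sigma)|\le\beta$ for all $q$. The number $\nN_\infty(\beta,m)$ is the supremum over $\mathbf z$ of the least size of a $\beta$-cover. We use Ville's inequality: a nonnegative supermartingale with deterministic $Y_0$ satisfies $\PP[\sup_tY_t\ge c]\le Y_0/c$.

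The first lemma is the usual sequential symmetrization bound \cite{rst,km}. We include a proof because the batch is collected at random times over an unbounded horizon.

\begin{lemma}\label{lem:batch}
Let $b_t\in\{0,1\}$ be $\nF_{t-1}$-measurable with $\sum_tb_t\le m$. For all $\beta,u>0$,
\[
\PP\Big[\sum_tb_t=m\ \text{ and }\ \Big\|\frac1m\sum_tb_t(\ell_{z_t}-r_t)\Big\|>2\beta+u\Big]\le2\nN_\infty(\beta,m)e^{-mu^2/2}.
\]
\end{lemma}

\begin{proof}
For $f\in\mathbb R^{\nH}$ and a uniform sign $\sigma$ define
\[
V_0(f)=\exp\big(u\sup_hf(h)\big),\qquad
V_{q+1}(f)=\sup_{z\in\nZ}\EE_\sigma V_q\big(f+\sigma(2\ell_z-1)\big).
\]
Each $V_q$ is convex and lower semicontinuous in the product topology, and finite on bounded functions. It is therefore measurable and Jensen's inequality applies to it. Let $z,z'$ be independent draws from the conditional law of $z_t$ given $\nF_{t-1}$. By Jensen's inequality, symmetry and convexity,
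\begin{align*}
\EE V_q(f+\ell_z-r_t)&\le\EE V_q(f+\ell_z-\ell_{z'})=\EE V_q\big(f+\sigma(\ell_z-\ell_{z'})\big)\\
&\le\tfrac12\EE V_q\big(f+\sigma(2\ell_z-1)\big)+\tfrac12\EE V_q\big(f-\sigma(2\ell_{z'}-1)\big)\le V_{q+1}(f).
\end{align*}
Since $b_t$ is $\nF_{t-1}$-measurable, it follows that
\[
Y_t=V_{m-\sum_{s\le t}b_s}\Big(\sum_{s\le t}b_s(\ell_{z_s}-r_s)\Big)
\]
is a nonnegative supermartingale. Unrolling the recursion gives
\[
Y_0=V_m(0)=\sup_{\mathbf z}\EE_\sigma\exp\Big(u\sup_h\sum_{q=1}^m\sigma_q\big(2\ell(h,\mathbf z_q(\sigma))-1\big)\Big).
\]
Take a minimal $\beta$-cover on $\mathbf z$ and clip its values to $[0,1]$. Replacing the loss by a covering tree changes the sum by at most $2\beta m$. Each tree $\mathbf v$ of the cover satisfies $\EE\exp(u\sum_q\sigma_q(2\mathbf v_q(\sigma)-1))\le(\cosh u)^m\le e^{mu^2/2}$. Thus $Y_0\le\nN_\infty(\beta,m)e^{2u\beta m+mu^2/2}$.

If $\sum_tb_t=m$ and the average in the lemma exceeds $2\beta+u$ at some $h$, then $Y_t\ge e^{2u\beta m+mu^2}$ for some $t$. By Ville's inequality this has probability at most $\nN_\infty(\beta,m)e^{-mu^2/2}$. The same argument for the loss $1-\ell$ bounds the other tail.
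\end{proof}

The second lemma analyzes the bets, following the wealth argument of \cite{kosoy,ak}. For $t\in T_i$, let $\xi_{i,t}$ be the value of $\xi_i$ at step $t$ and put $w_{i,t}=(\|g_{i,t}-r_t\|-a_i)_+$. For $t\notin T_i$ set $\xi_{i,t}=w_{i,t}=0$. Both quantities are $\nF_{t-1}$-measurable.

\begin{lemma}\label{lem:market}
The algorithm is well defined. For every candidate $i$ and every $t\in T_i$,
\begin{equation}\label{eq:U}
\tfrac12e_t\le\|U_t-r_t\|\le2a_i+\xi_{i,t}+w_{i,t}.
\end{equation}
For every $i$ and $\delta\in(0,1)$, with probability at least $1-\delta$, for all $n$,
\begin{equation}\label{eq:xi}
\sum_{t\le n}\xi_{i,t}^2\le12\log\frac1{\pi_i\delta}+4\sum_{t\le n}w_{i,t}^2 .
\end{equation}
\end{lemma}

\begin{proof}
Fix a step $t$, drop it from the notation where possible, and assume by induction that all wealths are positive. The quadratic program is strictly convex. Its constraints are linear, and feasible because $c_{ik}\le1$. It therefore has a unique solution, and there are multipliers $\lambda_{ik}\ge0$ with
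\begin{equation}\label{eq:kkt}
W_i\xi_i=\sum_{k\ne i}(\lambda_{ik}+\lambda_{ki}),\qquad
\lambda_{ik}>0\ \Longrightarrow\ \xi_i+\xi_k=c_{ik}.
\end{equation}
In particular all $\xi_i\ge0$. If $\xi_i>0$, then some constraint involving $i$ is tight, so $\xi_i\le1$.

\emph{The output.} For $i,k\in A$ and every $h$ we have $g_k(h)+a_k+\xi_k\ge g_i(h)-a_i-\xi_i$. For $k\ne i$ this follows from the constraint, and for $k=i$ it is trivial. Also $U_t\le g_i+a_i+\xi_i$ by definition. Hence $\|U_t-g_i\|\le a_i+\xi_i$, which gives the second inequality of \eqref{eq:U}. The first holds because $h_t$ minimizes $U_t$.

\emph{The wealth.} If $\lambda_{ik}>0$, then by \eqref{eq:kkt}
\begin{equation}\label{eq:price}
\theta_{ik}=g_i(h_{ik})-a_i-\xi_i=g_k(h_{ik})+a_k+\xi_k ,
\end{equation}
and so $\theta_{ik}\in[0,1]$. Settling multiplies $W_i$ by $1+X_i/3$, where
\[
X_i=\frac1{W_i}\sum_{k\ne i}\Big[\lambda_{ik}\big(\ell(h_{ik},z_t)-\theta_{ik}\big)+\lambda_{ki}\big(\theta_{ki}-\ell(h_{ki},z_t)\big)\Big].
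\]
By \eqref{eq:kkt}, $|X_i|\le\xi_i\le1$. So the wealths stay positive, which completes the induction. Transfers preserve their sum, so $W_i\le1$ at all times.

By \eqref{eq:price}, $r_t(h_{ik})-\theta_{ik}\ge\xi_i-w_i$ when $\lambda_{ik}>0$, and $\theta_{ki}-r_t(h_{ki})\ge\xi_i-w_i$ when $\lambda_{ki}>0$. With \eqref{eq:kkt} this yields $\EE[X_i\mid\nF_{t-1}]\ge\xi_i(\xi_i-w_i)$. For $x\ge-1/3$ we have $1/(1+x)\le1-x+\frac32x^2$. Using also $4\xi_iw_i\le\xi_i^2+4w_i^2$, we get
\[
\EE\Big[\frac1{1+X_i/3}\,\Big|\,\nF_{t-1}\Big]
\le1-\frac{\xi_i^2}6+\frac{\xi_iw_i}3
\le\exp\Big(-\frac{\xi_i^2}{12}+\frac{w_i^2}3\Big).
\]
The wealth of $i$ does not change outside $T_i$. Writing $W_{i,n}$ for its value after step $n$, we conclude that
\[
\frac{\pi_i}{W_{i,n}}\exp\Big(\frac1{12}\sum_{t\le n}\xi_{i,t}^2-\frac13\sum_{t\le n}w_{i,t}^2\Big)
\]
is a nonnegative supermartingale that starts at $1$. With probability at least $1-\delta$ it never exceeds $1/\delta$. Since $W_{i,n}\le1$, this gives \eqref{eq:xi}.
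\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $G_i$ be the event that every completed batch $B$ of candidate $i$ satisfies
\[
\Big\|\frac1{|B|}\sum_{s\in B}(\ell_{z_s}-r_s)\Big\|\le\frac{\alpha_i}2 .
\]
Whether step $t$ enters the batch of subroutine $j$ is determined by $z_{1:t-1}$. We may thus apply Lemma~\ref{lem:batch} with $m=m_{i,j}$, $\beta=\alpha_i/8$ and $u=\alpha_i/4$. By \eqref{eq:batch} and a union bound over $j$, $\PP[G_i^c]\le\delta_i$.

On $G_i$, adding the rounding error, the sampling error and the bias gives, for all $t\in T_i$,
\begin{equation}\label{eq:wv}
\|g_{i,t}-r_t\|\le\alpha_i+2\varepsilon_i+v_{i,t},\qquad\text{and hence}\qquad w_{i,t}\le v_{i,t}.
\end{equation}
By \eqref{eq:U} we then have $(e_t-4a_i)_+^2\le8\xi_{i,t}^2+8v_{i,t}^2$. Summing over $t\in T_i$ and inserting \eqref{eq:xi} proves \eqref{eq:main}.

If $i$ is admitted but not ready at step $t$, then $t$ belongs to a subroutine with an incomplete batch and enters that batch. This bounds the number of such steps. Finally, if $i$ is the only candidate, then $h_t$ minimizes $g_{i,t}$. So $e_t\le2\|g_{i,t}-r_t\|$, and \eqref{eq:wv} gives the last claim.
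\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
Letting $\delta\to0$ in \eqref{eq:xi} shows that, almost surely, $\sum_t\xi_{i,t}^2<\infty$ for every $i$ with $\sum_tw_{i,t}^2<\infty$. Combine this with \eqref{eq:U} and \eqref{eq:wv}. Almost surely, for every $i$ such that $G_i$ holds and $M^i$ is valid,
\begin{equation}\label{eq:eventually}
e_t\le2\|U_t-r_t\|\le8\varepsilon_i+5\alpha_i\quad\text{for all but finitely many }t\in T_i .
\end{equation}
By \eqref{eq:size} there is a constant $C_i$ with $m_{i,j}\le C_i\log(2j)$ for all $j$. So $t\in T_i$ whenever $t\ge i$ and the ratio in \eqref{eq:newcond} for $(M^i,\varepsilon_i)$ is at least $C_i$. Moreover, for each pair $(M,\varepsilon)$ and each $\gamma>0$, infinitely many candidates have this pair and $5\alpha_i\le\gamma$.

(a) Each such candidate satisfies $\PP[t\in T_i]\to1$. By \eqref{eq:eventually}, $\limsup_t\PP[e_t>8\varepsilon+\gamma]\le\PP[G_i^c]\le\delta_i$. Let $i\to\infty$ along these candidates.

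(b) Since $\sum_i\delta_i<\infty$, almost surely $G_i$ holds for all but finitely many $i$. Fix a realization with this property and \eqref{eq:eventually}, and a pair $(M,\varepsilon)$ as in the statement. For any $\gamma>0$ choose a candidate with this pair for which $G_i$ holds and $5\alpha_i\le\gamma$. It is ready at all large steps. Letting $\gamma\to0$ yields
\begin{equation}\label{eq:limsup}
\limsup_te_t\le2\limsup_t\|U_t-r_t\|\le8\varepsilon .
\end{equation}
For the last claim, step $t$ increases the count of subroutine $I_t$, so the pairs $(I_t,s_{I_t,t})$ are distinct. If $I_t$ is bounded, this forces $s_{I_t,t}\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
Under (ii), inequality \eqref{eq:limsup} holds almost surely for all rational $\varepsilon\in(0,1]$. This proves the final assertion, and also (i) with $\hat g_t=\min\{U_t,1\}$.

Assume (i). For rational $\varepsilon\in(0,1]$ and $q\in\mathbb N$, let $M^{\varepsilon,q}_{s,t}=\|\hat g_s-\hat g_t\|+\varepsilon/2$ if $q\le s<t$, and $M^{\varepsilon,q}_{s,t}=2$ if $s<q$. Almost surely, for every $\varepsilon$ there is a $q$ with $\|\hat g_t-r_t\|\le\varepsilon/8$ for all $t\ge q$. Then $M^{\varepsilon,q}$ is valid. Any two of its anchors $q\le s<t$ at threshold $\varepsilon$ satisfy $\|\hat g_s-\hat g_t\|>\varepsilon/2$, and hence $\|r_s-r_t\|>\varepsilon/4$.

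Choose a finite $\nH_0\subseteq\nH$ whose loss functions form an $\varepsilon/16$-net of $\nL(\nH)$. The restrictions of $r_s$ and $r_t$ to $\nH_0$ then differ by more than $\varepsilon/8$ in the supremum norm. The cube $[0,1]^{\nH_0}$ contains no infinite set with this separation, so the number of anchors is finite.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In all constructions $x_t$ is uniform on $[0,1]$ and independent of $(z_{1:t-1},y_t)$. A process is specified by $p_t=\PP[y_t=1\mid\nF_{t-1}]$. Then $d_{s,t}=|p_s-p_t|$, and choosing the worse hypothesis costs $|2p_t-1|$. In (c) and (d), a fixed measurable function of $x_1$ provides a sequence of independent random positions, which are thus known from step $2$ on.

\medskip\noindent(a) Let $b=\lfloor\log_2K\rfloor$ and $q=\lceil1/(32\gamma^2)\rceil$. For $\sigma\in\{\pm1\}^b$ define a process with independent observations as follows. It begins with $m$ steps with $p_t=\frac12+\gamma$ and $m$ steps with $p_t=\frac12-\gamma$. Next come $b$ blocks of length $q$, with $p_t=\frac12+\sigma_l\gamma$ in block $l$. Afterwards $p_t=\frac12+\gamma$. The bound $M^\sigma_{s,t}=\Ind{p_s\ne p_t}$ is valid for this process and has two anchors, and $s_{I_t,t}\ge m$ throughout the blocks.

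Draw $\sigma$ uniformly. At a step in block $l$, at most $q-1$ earlier observations depend on $\sigma_l$. Each contributes a Kullback--Leibler divergence of $2\gamma\log\frac{1+2\gamma}{1-2\gamma}\le16\gamma^2$ between the two values of $\sigma_l$. By Pinsker's inequality, the two laws of the past are at total variation distance at most $1/2$. The algorithm therefore errs with probability at least $1/4$. The fraction of errors among the $bq$ block steps lies in $[0,1]$ and has mean at least $1/4$, so it is at least $1/8$ with probability at least $1/7$. The same holds for some fixed $\sigma$, and $bq/8\ge b/(256\gamma^2)$.

\medskip\noindent(b) Let $M_{1,s}=\varepsilon$ for all $s>1$, and let all other entries be $1$. For $\sigma=\pm1$ put $p_1=\frac12+\sigma\varepsilon$, $p_t=\frac12+2\sigma\varepsilon$, and $p_s=\frac12$ at all other steps. The bound is valid for both processes. The two laws of $z_{1:t-1}$ are at total variation distance $2\varepsilon\le1/2$. For one value of $\sigma$ the algorithm thus errs at step $t$ with probability at least $1/4$, at cost $4\varepsilon$.

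\medskip\noindent(c) For $l\ge1$, epoch $l$ consists of the steps $l^2+1,\dots,(l+1)^2$. One of its first $l$ steps, chosen uniformly, is a \emph{start}. Its last step $t_l=(l+1)^2$ is a \emph{test}. Its remaining steps are \emph{ordinary}. Step $1$ is the start of an epoch $0$. For $S\subseteq\{1,2,\dots\}$ define the process $P_S$ by the following values of $p_t-(\frac12-\gamma)$ in epoch $l$:
\[
\begin{array}{c|ccc}
&\text{start}&\text{ordinary}&\text{test}\\\hline
l\notin S&\varepsilon&2\varepsilon&0\\
l\in S&3\varepsilon&2\varepsilon&4\varepsilon
\end{array}
\]
Let $\nC$ consist of all $P_S$, and let $P=P_\emptyset$.

Set $M^1_{s,t}=\varepsilon$ if $t$ is not a start and $s$ is the last start before $t$. Set $M^1_{s,t}=1$ otherwise. An ordinary step is at discrepancy $\varepsilon$ from either kind of start, and a test is at discrepancy $\varepsilon$ from the start of its own epoch. So $M^1$ is valid for every $P_S$. Its anchors at threshold $\varepsilon$ are the starts, and $s_{I_t,t}$ is the time since the latest start. For $t$ in epoch $l\ge2$, that start lies in epoch $l$ or $l-1$. Hence $\PP[s_{I_t,t}<\sqrt l]\le2\lceil\sqrt l\rceil/(l-1)\to0$, which proves \eqref{eq:oldcond}.

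Set $M^2_{s,t}=0$ if $s$ and $t$ are of the same type, and $M^2_{s,t}=1$ otherwise. This bound is valid for $P$. At any threshold below $1$ it has $s_{I_t,t}\ge l-1$ in epoch $l$, so \eqref{eq:oldcond} holds again.

Consider a limit learner for $P$. Choosing $1$ at a test costs $2\gamma$ under $P$, so $P[h_{t_l}=1]\to0$. Under $P$, all starts and tests have $p_t\in[\frac14,\frac34]$. For finite $S$, the density of $P_S$ with respect to $P$ is therefore at most $16^{|S|}$. Choose $l_1<l_2<\cdots$ such that $P[h_{t_{l_q}}=1]\le16^{-q}/q$, and put $S=\{l_1,l_2,\dots\}$. Up to step $t_{l_q}$, the process $P_S$ agrees with $P_{\{l_1,\dots,l_q\}}$. Hence $P_S[h_{t_{l_q}}=0]\ge1-1/q$. Under $P_S$ this choice costs $8\varepsilon-2\gamma$, so the algorithm is not an $(8\varepsilon-3\gamma)$-learner for $\nC$.

\medskip\noindent(d) Choose $\gamma\in(0,1/2)$ with $(1-4\gamma^2)^{\lceil C\rceil}\ge2^{-1/4}$. Let $b_l=\lceil C\rceil(l+1)$ and $K_l=\lfloor2^{l/2}\rfloor$, and take $l_0$ such that $2b_lK_l<2^{l-1}$ for all $l\ge l_0$. For $l\ge l_0$, epoch $l$ consists of the steps $2^l+1,\dots,2^{l+1}$. It contains $K_l$ consecutive blocks of length $2b_l$, beginning at a uniformly random step of its first half. Block $j$ has $p_t=\frac12+\sigma_{l,j}\gamma$. The signs $\sigma=(\sigma_{l,j})$ index the class of processes.

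Call a block \emph{balanced} if exactly half of its labels are $1$. The last step of the epoch joins the group of the first balanced block of that epoch, if there is one, and has the same $p_t$ as this block. Every other block is a group by itself. All remaining steps form one background group with $p_t=\frac12$. Let $M_{s,t}$ be $0$ within groups and $1$ between groups. This is a proposed bound that does not depend on $\sigma$ and is valid for every $\sigma$.

Within an epoch the blocks are balanced independently, each with probability
\[
\binom{2b_l}{b_l}\Big(\frac14-\gamma^2\Big)^{b_l}\ge\frac{(1-4\gamma^2)^{b_l}}{2b_l+1}\ge\frac{2^{-(l+1)/4}}{2b_l+1}.
\]
Multiplied by $K_l$, this tends to infinity. So a balanced block exists with probability tending to $1$, and in that case the last step has $s_{I_t,t}=2b_l\ge C\log(2t)$. Any other fixed step of the epoch lies in a block with probability at most $2b_lK_l/2^{l-1}\to0$. Otherwise it lies in the background group, which has at least $2^{l-2}-1$ earlier members. Thus $\PP[s_{I_t,t}\ge C\log(2t)]\to1$ for every $\sigma$.

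Now draw the signs independently and uniformly. A balanced block has the same likelihood under both signs. Given the observations before the last step of the epoch, the sign of the selected block is therefore uniform. For any algorithm it follows that $\EE_\sigma\PP_\sigma[e_{2^{l+1}}=2\gamma]\to1/2$. By the reverse Fatou lemma, some $\sigma$ has $\limsup_l\PP_\sigma[e_{2^{l+1}}=2\gamma]\ge1/2$.

\medskip\noindent(e) Validity and the number of anchors are immediate. Fix an algorithm. The law of $h_t$ depends on $\sigma$ only through $\sigma_{1:t-1}$. If the algorithm learns the process $\sigma$, then for all large $t$ the bit $\sigma_t$ is the unique most likely value of $h_t$. So $\sigma$ is generated from one of its finite prefixes by a recursion that depends only on the algorithm. There are only countably many such sequences.
\end{proof}

\end{document}
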